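# On the Largest Increase in the Rate of Convergence of Symmetric Linear Systems by a Partial Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delaying the whole feedback of a stable symmetric linear system is known to multiply its rate of convergence by at most $e$. This paper determines what is possible when the feedback matrix is split into two positive semidefinite parts and only one part is subject to a fixed delay. We show that the largest factor of increase in dimension $n$ is $(e+o(1))\ln\ln n$. The bound $e\ln\ln n+O(1)$ holds for every such splitting and every delay. In particular, it holds for undirected consensus networks in which some of the links share a delay. We construct matching systems of very large dimension, which are symmetric but are not required to have Laplacian structure. We also show that the factor can approach $(1+e^2)/2$ in dimension two, and that it reaches about $3.66$ in a network of three agents with one delayed link.

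## I. Introduction

This paper concerns the asymptotic rate of convergence $\rho_\tau$ of the system

$$\dot x(t)=-A_0x(t)-A_1x(t-\tau),\qquad x(t)\in\mathbb R^n,\tag{1}$$

with a fixed delay $\tau>0$ and real symmetric matrices satisfying

$$A_0\succeq0,\qquad A_1\succeq0,\qquad A_0+A_1\succ0.\tag{2}$$

System (1) is the gradient flow of a sum of two convex quadratics when one of the two gradients arrives late. It also describes the disagreement in a connected undirected consensus network in which some links act on outdated differences. The delay-free rate is $\rho_0=\lambda_{\min}(A_0+A_1)$. We ask how large $\rho_\tau/\rho_0$ can be.

The fully delayed case $A_0=0$ is well understood. Qiao and Sipahi [1] proved that $\rho_\tau\le e\rho_0$. Moradian and Kia [2] used the Lambert W function to find all the delays that increase the rate and, for real spectra, the exact optimal rate. They proposed wider classes of delayed systems as future work. In [3] they treated the proportional splitting $A_0=(1-k)A$, $A_1=kA$. For $0<k\le1$ the factor is again at most $e$, while $k>1$ violates (2). Later work considers discrete time [4] and an application to nonholonomic stabilization [5]. The analyses in [1]–[4] decouple the system into scalar modes, which is not possible when $A_0$ and $A_1$ do not commute. Non-commuting coefficients are known to be useful in the optimal damping of oscillators [6]. For (1)–(2), however, we know of no earlier example with a factor above $e$, and of no general upper bound.

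Let $\Gamma_n$ be the supremum of $\rho_\tau/\rho_0$ over all $\tau>0$ and all $n\times n$ pairs satisfying (2). Our main result is

$$\lim_{n\to\infty}\frac{\Gamma_n}{\ln\ln n}=e.\tag{3}$$

Thus the bound of [1], [2] cannot be extended to (1)–(2) with any constant in place of $e$, although it fails only by a doubly logarithmic factor.

One logarithm comes from the fact that, in suitable units, a stable system can apply a delayed gain of order at most $\ln n$ to a slow mode. The other comes from the fact that a gain $g$ can compensate an instability of size at most about $\ln g$. For the matching construction we couple many scalar systems very weakly, so that all their slow characteristic roots disappear. Its starting point is the classical fact that a normal matrix can be close to a matrix with a much smaller spectrum, due to Herrero [7] and Berg [8] (see also [9]). We need a quantitative form of this phenomenon that holds for many Lambert branches at once and is produced by a single Hermitian coupling.

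*Notation:* $\|\cdot\|$ is the spectral norm and $\mathbb D$ is the closed unit disc. A scalar added to a matrix stands for that multiple of $I$. A weighted shift is a square matrix whose nonzero entries all lie on the first subdiagonal. The letters $C,c$ denote positive constants that may change from line to line. In Lemma II.1 and Theorem IV.2, and in their proofs, they may depend on the parameter $\beta$. Elsewhere they are absolute.

## II. A Review of Lambert Roots and Almost Normal Matrices

The zeros of

$$m_0(r)=\beta e^r-r$$

are the values of $-W(-\beta)$ on the branches of the Lambert W function [10]. We use the following standard properties, whose short proof is included in the appendix.

**Lemma II.1** (Zeros of $m_0$). *Let $\beta\in(1/e,1/2)$.*

*(a) The zeros of $m_0$ are simple and form conjugate pairs $r_k,\bar r_k$, $k\ge0$, where*

$$2k\pi<\operatorname{Im}r_k<(2k+1)\pi,\qquad \operatorname{Re}r_k=\ln(|r_k|/\beta)>\ln2,\qquad |r_k|\le C(k+1).$$

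*(b) Let $h=\frac14\min\{1,\operatorname{Im}r_0\}$. If $r$ is at distance at least $h$ from every zero, then $|m_0(r)|\ge c(1+|r|)$.*

In particular, the imaginary parts of distinct zeros differ by at least $8h$.

We also use the following theorem of Kachkovskiy and Safarov. We apply it only to weighted shifts, the case first treated by Berg [8].

**Theorem II.1** (Distance to the normal matrices [11, Theorem 1.1 and Remark 1.3]). *For every complex square matrix $X$ there is a normal matrix $N$ with $\|X-N\|\le C\|X^*X-XX^*\|^{1/2}$, where $C$ is independent of $X$ and of its order.*

## III. Preliminaries and Objective Statement

Substituting $x(t)=e^{-rt}v$ in (1) gives the characteristic equation, and the rate of convergence is [12]

$$\rho_\tau=\inf\{\operatorname{Re}r:\ \det(A_0+e^{r\tau}A_1-r)=0\}.$$

Replacing $(A_0,A_1,\tau)$ by $(\tau A_0,\tau A_1,1)$ multiplies both the delayed and the delay-free rate by $\tau$. We therefore take $\tau=1$ in all proofs. Our objective is (a) to bound $\rho_1/\rho_0$ in terms of $n$ alone, and (b) to construct systems that attain this bound asymptotically. This section states the four auxiliary results that we need. They are proved in the appendix.

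Call a real symmetric pair $(B_0,B_1)$ with $B_1\succeq0$ *admissible* if $\det(B_0+e^rB_1-r)\ne0$ whenever $\operatorname{Re}r<0$. Here $B_0$ may be indefinite. The substitution

$$(B_0,B_1)\mapsto(B_0+\sigma,\ e^{-\sigma}B_1)\tag{4}$$

translates all the zeros by $\sigma$. Hence $(A_0-\sigma,e^\sigma A_1)$ is admissible for every $\sigma\le\rho_1$. The first lemma limits the delayed gain of an admissible pair.

**Lemma III.1** (Logarithmic bound on the delayed gain). *There are absolute constants $C_0,\Lambda_0\ge2$ with the following property. If $(B_0,B_1)$ is an admissible $n\times n$ pair, $R\ge C_0\ln(2n)$ and $B_0\succeq-R/4$, then*

$$B_1\preceq\Lambda_0(B_0+R).$$

The other three lemmas serve the construction. The first of them gives a fixed diagonal matrix that becomes almost a weighted shift when any one point of the disc is appended to it.

**Lemma III.2** (Absorbing a point into a weighted shift). *For every $\delta\in(0,1)$ there are a weighted shift $S$ of order $d\le8\delta^{-4}$ with $\|S\|\le1$, and points $\nu_2,\dots,\nu_d\in\mathbb D$, with the following property. For every $\zeta\in\mathbb D$ there is a unitary $U$ such that*

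$$\|\operatorname{diag}(\zeta,\nu_2,\dots,\nu_d)-USU^*\|\le C\delta.$$

For a power series $f(u,v)=\sum f_{ij}u^iv^j$, write $f[X]=\sum f_{ij}X^i(X^*)^j$. This operation commutes with unitary conjugation, and $f[\zeta]=f(\zeta,\bar\zeta)$ for a scalar $\zeta$. The next lemma shows that for a nearly linear $f$, the spectrum of $f[S]$ lies in the image of a strictly smaller disc.

**Lemma III.3** (Contraction of the spectrum). *Let $P\ge64$ and $\theta=1/(16P^4)$. Let $f(u,v)=\alpha u+\gamma v+g(u,v)$, where $|\alpha|+|\gamma|\le P$, $|\alpha|-|\gamma|\ge1/P$, and $g$ is holomorphic with $|g|\le P^{-6}$ for $|u|,|v|<4$.*

*(a) If $\|X\|,\|Y\|\le1$, then $\|f[X]-f[Y]\|\le2P\|X-Y\|$.*

*(b) If $S$ is a weighted shift with $\|S\|\le1$, then every eigenvalue of $f[S]$ equals $f[\zeta]$ for some $|\zeta|\le1-\theta$.*

The last lemma will let us realize $K$ unrelated non-Hermitian perturbations by Hermitian coefficients. It is essential that its bound does not depend on the order of the matrices.

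**Lemma III.4** (Hermitian interpolation). *Let $H\ge1$, and let $c_1,\dots,c_{2K}\in[-H,H]$ have mutual distances at least $1$. Let $N_0,\dots,N_{K-1}$ be diagonal matrices of the same order. Suppose that their diagonal entries have modulus at most $H$ and imaginary part at least $1/H$, and that the diagonal entries of $N_k-N_{k'}$ have modulus at least $1$ for $k\ne k'$. Then all Hermitian matrices $V_1,\dots,V_{2K}$ of that order satisfy*

$$\max_j\|V_j\|\le2K(2H)^{6K}\max_k\Big\|\sum_{j=1}^{2K}V_j(c_j-N_k)^{-1}\Big\|.$$

## IV. Effect of a Partial Delay on the Rate of Convergence

We begin with the limitation that applies to every system.

**Theorem IV.1** (Upper bound on the rate). *There is an absolute constant $C$ such that every system (1)–(2) with $n\ge3$ satisfies*

*(a) $\rho_\tau\le\lambda_{\min}(A_0)+(\ln\ln n+C)/\tau$,*

*(b) $\rho_\tau\le(e\ln\ln n+C)\,\rho_0$.*

*Proof.* Let $\tau=1$. For real $r$, the matrix $A_0+e^rA_1-r$ is positive definite when $r<0$, and it is nonsingular when $r<\rho_1$. By continuity,

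$$A_0+e^rA_1-r\succ0\qquad\text{for all real }r<\rho_1.\tag{5}$$

To prove (a), let $R=C_0\ln(2n)$ and $a_n=1+\ln(\Lambda_0R)$. Enlarge $C_0$ so that $a_n\le R/4$ for all $n$. Suppose that $\sigma:=\lambda_{\min}(A_0)+a_n<\rho_1$. Then $(B_0,B_1)=(A_0-\sigma,e^\sigma A_1)$ is admissible and $\lambda_{\min}(B_0)=-a_n$. Let $u$ be a corresponding unit eigenvector. Lemma III.1 gives $u^\top B_1u\le\Lambda_0R$. At $r=\sigma-\ln(\Lambda_0R)$ we obtain

$$u^\top(A_0+e^rA_1-r)u\le-a_n+1+\ln(\Lambda_0R)=0,$$

which contradicts (5). Thus $\rho_1\le\lambda_{\min}(A_0)+a_n$, and $a_n\le\ln\ln n+C$.

To prove (b), test (5) on a unit eigenvector of $A_0+A_1$ for the eigenvalue $\rho_0$. This gives $r<e^r\rho_0$ for $0\le r<\rho_1$. If $\rho_0\le1/e$, this inequality fails at $r=e\rho_0$, so $\rho_1\le e\rho_0$. If $\rho_0>1/e$, then $\lambda_{\min}(A_0)\le\rho_0$ and the proof of (a) give $\rho_1/\rho_0\le1+ea_n$. ∎

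Our next result shows that the leading terms in both statements are sharp.

**Theorem IV.2** (Systems that attain the bound). *Fix $\beta\in(1/e,1/2)$, and let $a=\ln\ln n-50\ln\ln\ln n$. For all sufficiently large $n$ there is a real symmetric $n\times n$ pair satisfying (2) for which*

$$\rho_0\le\beta+1/a,\qquad\rho_1\ge a.$$

*Proof.* Throughout, $a$ is sufficiently large in terms of $\beta$. Take $r_k$ and $h$ from Lemma II.1, and set

$$K=\lceil e^a\rceil,\qquad P=a^4,\qquad\theta=\frac1{16P^4},\qquad\eta=a^{-30},\qquad\varepsilon=e^{-a^2K}.$$

By Lemma II.1(a),

$$\operatorname{Re}r_k\le2a\quad(k<K),\qquad\operatorname{Re}r_k>a+2\quad(k\ge K).\tag{6}$$

Only the first $K$ pairs of roots therefore need to be moved.

*Step 1: a two-parameter family of scalar systems.* Let $c_j=10a+j$ for $1\le j\le2K$, and let $\psi(r)=\sum_j(c_j-r)^{-1}$. Then

$$|\psi(r)|\le\sum_j|c_j-r|^{-1}\le a\qquad(\operatorname{Re}r\le5a).\tag{7}$$

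For $k<K$ and $\sigma\in[0,a+1]$, every term of $\psi(r_k+\sigma)$ has positive imaginary part. Keeping the terms with $j\le k+1$ gives

$$\operatorname{Im}\psi(r_k+\sigma)\ge\frac{c(k+1)^2}{(a+k+1)^2}\ge\frac c{a^2}.\tag{8}$$

Define

$$\begin{aligned}m(r;\sigma,y)&=m_0(r-\sigma)-y(r-\sigma-1)\psi(r)\\&=\sigma+2Ky+\beta e^{-\sigma}e^r-r-\sum_j\frac{y(c_j-\sigma-1)}{c_j-r}.\end{aligned}\tag{9}$$

Let $k<K$. Allow $\sigma$ and $y$ to be complex, with $\operatorname{dist}(\sigma,[0,a+1])<1$ and $|y|<a^{-2}$. Apply Rouché's theorem on the circle $|r-\sigma-r_k|=h$, using Lemma II.1(b) and (7). It shows that $m$ has exactly one zero $F_k(\sigma,y)$ with

$$|F_k(\sigma,y)-\sigma-r_k|<h.\tag{10}$$

This zero is simple, so it is holomorphic in $(\sigma,y)$. We have $F_k(\sigma,0)=\sigma+r_k$. Since $m_0'(r_k)=r_k-1$, we also have $\partial_yF_k(\sigma,0)=\psi(r_k+\sigma)$.

Next we lay a chain of overlapping discs in the real $(\sigma,y)$ plane. Let $T=\lceil a/(\theta\eta)\rceil$. For $0\le l\le T$ and $\zeta\in\mathbb D$, put

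$$s_l=2\eta+l\theta\eta,\qquad\xi_l(\zeta)=(s_l+\eta\operatorname{Re}\zeta,\ 2\eta+\eta\operatorname{Im}\zeta).$$

All these points lie in $[\eta,a+1]\times[\eta,3\eta]$, and for $l<T$,

$$\xi_l((1-\theta)\mathbb D)\subset\xi_{l+1}(\mathbb D).\tag{11}$$

Write $\psi_{kl}=\psi(r_k+s_l)$ and $b_{kl}=s_l+r_k+2\eta\psi_{kl}$. Define $f_{kl}$ by

$$F_k\Big(s_l+\eta\frac{u+v}2,\ 2\eta+\eta\frac{u-v}{2i}\Big)=b_{kl}+\eta f_{kl}(u,v).$$

Then $F_k(\xi_l(\zeta))=b_{kl}+\eta f_{kl}[\zeta]$.

By (10), the function $F_k-\sigma-r_k$ is bounded by $1$ on the bidisc of radius $a^{-2}$ about $(s_l,0)$. Its first-order Taylor polynomial there is $\psi_{kl}y$. Cauchy's estimates therefore give $f_{kl}=\alpha u+\gamma v+g$ with

$$\alpha=\frac{1-i\psi_{kl}}2,\qquad\gamma=\frac{1+i\psi_{kl}}2,\qquad|g|\le Ca^4\eta\le P^{-6}\quad(|u|,|v|<4).$$

By (7) and (8), $|\alpha|+|\gamma|\le1+a$ and $|\alpha|^2-|\gamma|^2=\operatorname{Im}\psi_{kl}\ge c/a^2$. Hence every $f_{kl}$ satisfies the hypotheses of Lemma III.3.

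*Step 2: one list of parameters for all the branches.* Apply Lemma III.2 with $\delta=\varepsilon/T$. Let the list $\Xi_0$ consist of the single point $\xi_0(0)=(2\eta,2\eta)$. Form $\Xi_{l+1}$ by appending to $\Xi_l$ exactly $d^l$ copies of the list

$$\xi_l(\nu_2),\dots,\xi_l(\nu_d).$$

Then $\Xi_l$ has $d^l$ entries, and it does not depend on $k$.

We claim that for every $k<K$ and $l\le T$ there is a matrix $Z_{kl}$ such that

$$\|Z_{kl}-\operatorname{diag}F_k(\Xi_l)\|\le l\delta,\qquad\operatorname{eig}(Z_{kl})\subset F_k(\xi_l(\mathbb D)).\tag{12}$$

This is clear for $l=0$. Suppose that it holds for some $l<T$. Choose an orthonormal basis in which $Z_{kl}$ is upper triangular. Its diagonal entries have the form $F_k(\xi_l(\zeta_p))$ with $\zeta_p\in\mathbb D$, $1\le p\le d^l$.

Take the direct sum of $Z_{kl}$ with the diagonal matrix of the values of $F_k$ at the appended points. Group the $p$th basis vector with the coordinates of the $p$th appended copy. In this orthonormal basis the direct sum is block upper triangular, with diagonal blocks

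$$b_{kl}+\eta f_{kl}[\operatorname{diag}(\zeta_p,\nu_2,\dots,\nu_d)].$$

Replace the $p$th diagonal block by $b_{kl}+\eta U_pf_{kl}[S]U_p^*$, where $U_p$ is the unitary of Lemma III.2 for $\zeta_p$. Let $Z_{k,l+1}$ be the resulting matrix, expressed in the original coordinates.

The change is block diagonal, so by Lemma III.3(a) its norm is at most $C\eta P\delta\le\delta$. The spectrum of $Z_{k,l+1}$ is the union of the spectra of the new diagonal blocks. By Lemma III.3(b) and (11), it lies in $F_k(\xi_{l+1}(\mathbb D))$. This proves (12).

Let $E=d^T$, and write $\Xi_T=((\sigma_p,y_p))_{p=1}^E$, $N_k=\operatorname{diag}F_k(\Xi_T)$ and $Z_k=Z_{kT}$. Define

$$\mathcal O_k=\{r:\operatorname{dist}(r,\ r_k+[0,a+1])<h\}.$$

Since $s_T-\eta>a$ and $\operatorname{Re}r_k>h$, (10) and (12) give

$$\|Z_k-N_k\|\le\varepsilon,\qquad\operatorname{eig}(Z_k)\subset\mathcal O_k\cap\{\operatorname{Re}r>a\}.\tag{13}$$

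*Step 3: a single Hermitian coupling.* By (9),

$$\operatorname{diag}\big(m(r;\sigma_p,y_p)\big)=B_0+e^rB_1-r-\sum_j\frac{G_j}{c_j-r},$$

where

$$B_0=\operatorname{diag}(\sigma_p+2Ky_p),\quad B_1=\operatorname{diag}(\beta e^{-\sigma_p}),\quad G_j=\operatorname{diag}\big(y_p(c_j-\sigma_p-1)\big)\succeq\eta.$$

Consider the residuals

$$Y_k=B_0+B_1e^{Z_k}-Z_k-\sum_jG_j(c_j-Z_k)^{-1}.$$

The right side vanishes if $Z_k$ is replaced by $N_k$. We have $\|N_k\|,\|G_j\|\le CK$ and $\|(c_j-N_k)^{-1}\|\le1/(5a)$. Therefore

$$\|e^{Z_k}-e^{N_k}\|\le e^{CK}\varepsilon,\qquad\|(c_j-Z_k)^{-1}-(c_j-N_k)^{-1}\|\le\varepsilon,$$

and so $\|Y_k\|\le e^{CK}\varepsilon$.

Now consider the real-linear map

$$(V_j)_{j=1}^{2K}\mapsto\Big(\sum_jV_j(c_j-Z_k)^{-1}\Big)_{k=0}^{K-1}$$

from $2K$-tuples of Hermitian matrices to $K$-tuples of complex matrices, with the maximum norm on each side. Both spaces have real dimension $2KE^2$.

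By (10) and Lemma II.1(a), the matrices $N_k$ satisfy the hypotheses of Lemma III.4 with $H=CK$. With $N_k$ in place of $Z_k$, the map is thus bounded below by $e^{-CaK}$. The two maps differ in norm by at most $2K\varepsilon$, so our map is also bounded below by $e^{-CaK}$, and it is bijective.

Let $(V_j)$ be the preimage of $(Y_k)$. Then $\|V_j\|\le e^{CaK}\varepsilon\le\sqrt\varepsilon$. The matrices $\tilde G_j=G_j+V_j$ are therefore Hermitian positive definite, and they satisfy the exact equations

$$B_0+B_1e^{Z_k}-Z_k-\sum_j\tilde G_j(c_j-Z_k)^{-1}=0\qquad(k<K).\tag{14}$$

*Step 4: location of all the roots.* Let

$$M(r)=B_0+e^rB_1-r-\sum_j\frac{\tilde G_j}{c_j-r}.$$

We show that $\det M(r)\ne0$ for $\operatorname{Re}r\le a$. Subtracting (14) from $M(r)$ gives

$$M(r)=\Big[B_1\!\int_0^1e^{sr+(1-s)Z_k}ds-I-\sum_j\frac{\tilde G_j(c_j-Z_k)^{-1}}{c_j-r}\Big](r-Z_k).$$

The bracket is holomorphic for $\operatorname{Re}r<10a$. Hence each eigenvalue of $Z_k$ is a zero of $\det M$, with at least its algebraic multiplicity.

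We compare $M$ with $M_0(r)=\operatorname{diag}(m_0(r-\sigma_p))$. Suppose that $\operatorname{Re}r\le5a$ and that every $r-\sigma_p$ is at distance at least $h$ from the zeros of $m_0$. Then Lemma II.1(b), (7) and (9) give

$$\|M_0(r)^{-1}(M(r)-M_0(r))\|\le Ca(\eta+\sqrt\varepsilon)<1.\tag{15}$$

This applies on the boundary of each $\mathcal O_k$ with $k<K$. Apply the argument principle along the segment from $M_0$ to $M$. It shows that $\det M$ has as many zeros in $\mathcal O_k$ as $\det M_0$, namely $E$. The eigenvalues of $Z_k$ account for all of them, so by (13) they have real part greater than $a$. Since $M(\bar r)=M(r)^*$, the same holds in the mirror images of the $\mathcal O_k$. Finally, by (6), estimate (15) applies at every remaining point with $\operatorname{Re}r\le a$, so $M$ is invertible there.

*Step 5: realization.* Define Hermitian matrices of order $(2K+1)E$ by

$$A_0=\begin{bmatrix}B_0&\tilde G_1^{1/2}&\cdots&\tilde G_{2K}^{1/2}\\\tilde G_1^{1/2}&c_1I&&\\\vdots&&\ddots&\\\tilde G_{2K}^{1/2}&&&c_{2K}I\end{bmatrix},\qquad A_1=B_1\oplus0\succeq0.$$

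Taking a Schur complement gives

$$\det(A_0+e^rA_1-r)=\det M(r)\prod_j(c_j-r)^E,$$

so $\rho_1\ge a$ by Step 4. The corresponding Schur complement of $A_0$ is

$$\operatorname{diag}\big(\sigma_p+y_p(\sigma_p+1)\psi(0)\big)-\sum_jV_j/c_j\succeq\eta-a\sqrt\varepsilon>0.$$

Thus $A_0\succ0$. The matrix $M(0)^{-1}$ is a principal block of $(A_0+A_1)^{-1}$. Since $(\sigma_1,y_1)=(2\eta,2\eta)$, it follows that

$$\rho_0\le\lambda_{\min}(M(0))\le M(0)_{11}\le\beta+Ca\eta+a\sqrt\varepsilon\le\beta+1/a.$$

To obtain real matrices, replace each $A_j=X+iY$ by $\left[\begin{smallmatrix}X&-Y\\Y&X\end{smallmatrix}\right]$. One fixed unitary transforms these into $A_j\oplus A_j^\top$. Hence (2) holds, and $\rho_0$ and $\rho_1$ are unchanged.

The dimension is now $n'=2(2K+1)d^T$. Since $T\le Ca^{47}$ and $\ln d\le Ca^2K$, we have

$$\ln n'\le a^{50}e^a\le\ln n.$$

Appending $n-n'$ decoupled states with $\dot x_i=-2ax_i$ completes the construction. ∎

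**Corollary IV.1** (The largest factor of increase). *The limit (3) holds.*

*Proof.* Theorem IV.1(b) gives $\limsup\Gamma_n/\ln\ln n\le e$. Theorem IV.2 gives $\liminf\Gamma_n/\ln\ln n\ge1/\beta$ for every $\beta\in(1/e,1/2)$. ∎

**Remark IV.1** (Non-commutativity is necessary). If $A_0$ and $A_1$ commute, the problem reduces to the scalar one of [3], and the factor is at most $e$. Indeed, take a common eigenvector whose eigenvalues satisfy $a_0+a_1=\rho_0$. For $\tau=1$ its rate is $a_0+\mu$, where $\mu=-\operatorname{Re}W_0(-a_1e^{a_0})\le\min\{1,e^{1+a_0}a_1\}$ by [2]. If $\mu>0$, then $ea_1\ge\mu e^{-a_0}\ge\mu-a_0$. In all cases $a_0+\mu\le2a_0+ea_1\le e\rho_0$.

**Remark IV.2** (Scope of the construction). Theorem IV.2 concerns the asymptotic rate, and it makes no claim about transients or robustness. Its role is to show that Theorem IV.1 is sharp. Since it has $A_0\ne0$, it does not contradict the conjecture in [2] about fully delayed systems with complex spectra.

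## V. Demonstrative Example

The factor $e$ is already exceeded in dimension two. We use the familiar device of assigning a multiple real root and then proving that it is dominant (see [13]). Let $\tau=1$. For $\varrho\in[1,2)$ put

$$v=2-\varrho,\quad\chi=\varrho^2-2\varrho+2,\quad p=\frac{2-v^2}v,\quad q=\frac{\varrho^3}\chi,\quad b=\frac{\chi e^{-\varrho}}v.$$

Since $p-q=4(\varrho-1)^3/(v\chi)\ge0$, we can choose unit vectors $u_0,u_1\in\mathbb R^2$ whose angle $\varphi$ satisfies $\sin^2\varphi=q/p$. Let $A_0=pu_0u_0^\top$ and $A_1=bu_1u_1^\top$. The characteristic function is

$$D(r)=r^2-pr+b(q-r)e^r.$$

Substitution gives $D(\varrho)=D'(\varrho)=D''(\varrho)=0$ and $D'''(\varrho)=-2-\chi/v\ne0$.

We claim that $\rho_1=\varrho$. On the line $r=\varrho+i\omega$, the expression

$$|r^2-pr|^2-b^2e^{2\varrho}|q-r|^2$$

is a monic even quartic in $\omega$. It vanishes to order at least three at $\omega=0$, so it equals $\omega^4$. Thus the only zero of $D$ on this line is $\varrho$, and its multiplicity is always three. The zeros to the left of the line are bounded, locally uniformly in $\varrho$, so their number does not depend on $\varrho$. At $\varrho=1$ we have $D(r)=(r-1)(r-e^{r-1})$. This has no zero with $\operatorname{Re}r<1$, because every branch satisfies $\operatorname{Re}W_k(-1/e)\le-1$. The claim follows.

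The delay-free rate is the smaller root of $r^2-(p+b)r+bq$. As $\varrho\to2$ we have $vp\to2$, $vb\to2e^{-2}$ and $q\to4$, so $\rho_0\to4/(1+e^2)$. Therefore

$$\Gamma_2\ge\frac{1+e^2}2\approx4.19.$$

Now consider three agents on a path. Link $\{1,2\}$ has weight $p/2$ and no delay. Link $\{2,3\}$ has weight $b/2$ and acts on the delayed difference $x_2(t-1)-x_3(t-1)$. The average of the states is preserved. On the disagreement space, the network is the system above with $\sin^2\varphi=3/4$.

The equation $q/p=3/4$ reads $\varrho^4+10\varrho^3-36\varrho^2+36\varrho-12=0$, and it has a root $\varrho\approx1.5198$. The two weights are then approximately $1.8425$ and $0.2893$, and $\rho_0\approx0.4156$. Delaying only the weak link therefore multiplies the rate by about $3.66$. By the exact formula of [2], the best common delay on both links of the same network gives a factor of only about $1.17$.

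## VI. Conclusion and Future Work

We showed that one fixed delay, applied to one part of a positive semidefinite splitting, can multiply the rate of convergence of an $n$-dimensional symmetric system by $(e+o(1))\ln\ln n$, and by no more. The upper bound covers undirected consensus networks with a common delay on some links, and the factor $e$ is exceeded by a network of three agents. We have not determined whether graph Laplacians can attain the doubly logarithmic growth, or whether $\Gamma_2=(1+e^2)/2$.

## Appendix

### Proof of Lemma II.1

Since $\beta>1/e$, there is no real zero. A multiple zero would satisfy $r=\beta e^r=1$, so all zeros are simple. A point $x+i\omega$ with $\omega>0$ is a zero exactly when $\beta e^x=\omega/\sin\omega$ and $x=\omega\cot\omega$. This forces $\sin\omega>0$ and $e^x>1/\beta>2$.

On $(2k\pi,(2k+1)\pi)$, the function $\frac{\omega}{\sin\omega}e^{-\omega\cot\omega}$ has logarithmic derivative $((1-\omega\cot\omega)^2+\omega^2)/\omega>0$. It increases to infinity, starting from $1/e$ if $k=0$ and from $0$ otherwise. Hence it equals $\beta$ exactly once. Taking moduli in $\beta e^{r_k}=r_k$ gives the formula for $\operatorname{Re}r_k$. The inequality $|r_k|\le\ln(|r_k|/\beta)+(2k+1)\pi$ then completes (a).

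If (b) fails, there are points $u_j$ at distance at least $h$ from the zeros with $m_0(u_j)/(1+|u_j|)\to0$. By compactness $|u_j|\to\infty$, so $\beta e^{u_j}/u_j\to1$. Then $m_0(u_j+w)/u_j\to e^w-1$ locally uniformly in $w$. Hurwitz's theorem gives a zero of $m_0$ within $o(1)$ of $u_j$, a contradiction. ∎

### Proof of Lemma III.1

Let $\kappa=8\cdot10^{-5}$ and $\Lambda_0=e^{1+5/\kappa}$. By taking $C_0$ large, we may assume that $R$ exceeds any given absolute constant. Put

$$Q=B_0+R\succeq\tfrac34R,\qquad L=Q^{-1/2}B_1Q^{-1/2}.$$

We must show that $\|L\|\le\Lambda_0$. The substitution (4) with $\sigma\ge0$ preserves the hypotheses, and it makes $\|L\|$ tend continuously to zero as $\sigma\to\infty$. It therefore suffices to derive a contradiction from $\|L\|=\Lambda_0$.

Let $D(r)=\det(B_0+e^rB_1-r)$ and

$$\Phi(r,z)=\operatorname{tr}\big[(zB_1-I)(B_0+zB_1-r)^{-1}\big],$$

so that $\Phi(r,e^r)=D'(r)/D(r)$. We have

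$$\Phi(-R,z)=n-\operatorname{tr}\big[(I+Q^{-1})(I+zL)^{-1}\big].$$

For $k\ge1$, the $k$th Taylor coefficient $\Phi_k$ of this function of $z$ satisfies

$$|\Phi_k|=\operatorname{tr}\big[(I+Q^{-1})L^k\big]\ge\Lambda_0^k.\tag{A.1}$$

We will bound $\Phi_k$ from above by extrapolating to $r=-R$ from points $r$ that share the same value of $e^r$.

*A bound on $\Phi$.* Let $\Pi=\{r:\operatorname{Im}r-\operatorname{Re}r>R/2\}$. We claim that

$$\Phi(\cdot,z)\text{ is holomorphic on }\Pi\text{ and }|\Phi|\le2n,\quad\text{if }z\ge0\text{ or }|z|\le\frac1{10\Lambda_0}.\tag{A.2}$$

Let $r\in\Pi$, $X=B_0+zB_1-r$ and $G=I+|z|B_1$. Since $B_0+R/2\succeq Q/3$, the Hermitian part of $(1+i)X$ is at least

$$Q/3+\operatorname{Re}((1+i)z)\,B_1.$$

Also $I\preceq Q/15$ for $R\ge20$. If $z\ge0$, the displayed matrix is therefore at least $G$. If $|z|\le1/(10\Lambda_0)$, then $|z|B_1\preceq Q/10$, and the displayed matrix is at least $Q/6\succeq G$. In both cases $X$ is invertible and $\|G^{1/2}X^{-1}G^{1/2}\|\le\sqrt2$. Together with $\|G^{-1/2}(zB_1-I)G^{-1/2}\|\le1$, this proves (A.2).

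*A bound on $D'/D$.* Let $R_1=10R^2$. By admissibility, the function

$$D(r)/\det Q=\det\big(I+e^rL-(r+R)Q^{-1}\big)$$

has a holomorphic logarithm on the disc $|r+R_1|<R_1$. The real part of this logarithm is at most $n\ln(1+\Lambda_0+2R_1)$, and it is nonnegative at the centre. The points $-1+iy$ with $|y|\le3R$ lie in the disc, at distance at least $1/2$ from its boundary. The Borel–Carathéodory inequality for the derivative gives

$$\Big|\frac{D'}D(-1+iy)\Big|\le8R_1n\ln(1+\Lambda_0+2R_1)\le nR^3\qquad(|y|\le3R).\tag{A.3}$$

*Extrapolation.* The map

$$\zeta(r)=\frac{r-iR}{r-(1+i)R/2}$$

takes $\Pi$ conformally onto the open unit disc, and $\zeta_*=\zeta(-R)$ has modulus $\sqrt{4/5}<0.9$. Let $J=\lfloor R/1000\rfloor$, and let $w$ range over the rectangle

$$\mathcal R=\{w:\ -\ln(10\Lambda_0)\le\operatorname{Re}w\le-1,\ \ 0\le\operatorname{Im}w\le2\pi\}.$$

For $0\le j<J$ put

$$w_j=w+2\pi i\big(\lceil R/(2\pi)\rceil+j\big),\qquad\zeta_j=\zeta(w_j).$$

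Then $e^{w_j}=e^w$ and $|w_j-iR|\le0.007R$. Consequently $|\zeta_j|\le0.01$ and $|\zeta_j-\zeta_l|\ge4|j-l|/R$. The Lagrange weights $\ell_j(w)=\prod_{l\ne j}(\zeta_*-\zeta_l)/(\zeta_j-\zeta_l)$ are holomorphic in $w$, and

$$\sum_j|\ell_j(w)|\le\sum_j\frac{(R/4)^{J-1}}{j!\,(J-1-j)!}=\frac{(R/2)^{J-1}}{(J-1)!}\le e^{R/2}.$$

By admissibility, the function

$$\Psi(w)=\sum_j\ell_j(w)\frac{D'}D(w_j)=\sum_j\ell_j(w)\,\Phi(w_j,e^w)$$

is holomorphic near $\mathcal R$. On the right side of $\mathcal R$, (A.3) gives $|\Psi|\le nR^3e^{R/2}$.

On the other three sides, (A.2) applies with $z=e^w$. Apply Hermite's contour formula for the interpolation error in the variable $\zeta$, on circles of radius tending to $1$. It gives

$$|\Psi(w)-\Phi(-R,e^w)|\le\frac{2n}{1-0.9}\Big(\frac{0.91}{0.99}\Big)^J\le Cne^{-\kappa R}.$$

*Conclusion.* For an integer $k\ge1$, the integral of $\Psi(w)e^{-kw}$ around $\mathcal R$ is zero. Replace $\Psi$ by $\Phi(-R,e^w)$ on the left, top and bottom sides. The top and bottom integrals then cancel by periodicity, and the left integral has modulus $2\pi|\Phi_k|$. Hence

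$$|\Phi_k|\le Cn\big[(10\Lambda_0)^ke^{-\kappa R}+R^3e^{R/2+k}\big].$$

Take $k=\lceil\kappa R/5\rceil$, so that $10^k\le10e^{\kappa R/2}$ and $(e/\Lambda_0)^k\le e^{-R}$. Dividing by $\Lambda_0^k$ and using (A.1) gives $1\le Cne^{-\kappa R/2}$. This is false when $R\ge C_0\ln(2n)$ and $C_0$ is large enough. ∎

### Proof of Lemma III.2

Let $p=\lceil\delta^{-2}\rceil$ and $d=2p^2$. On the standard basis, define $S\mathbf e_d=0$ and $S\mathbf e_j=w_j\mathbf e_{j+1}$ for $j<d$, where $w_j=1-|j-p^2|/p^2$. Then $\|S\|\le1$ and $\|S^*S-SS^*\|\le2/p^2$. By Theorem II.1 there is a normal matrix $N$ with $\|S-N\|\le C\delta$. After moving its eigenvalues $\nu_1,\dots,\nu_d$ radially by at most $C\delta$, we may assume that they lie in $\mathbb D$.

Let $z=|z|e^{i\varphi}\in\mathbb D$. Choose $p$ consecutive indices $j\le p^2$ with $\big|w_j-|z|\big|\le1/p$, and let $x=p^{-1/2}\sum_je^{-ij\varphi}\mathbf e_j$, where the sum runs over these indices. Then

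$$\|Sx-zx\|\le1/p+2/\sqrt p\le3\delta.$$

Since $N$ is normal, every $z\in\mathbb D$ is therefore within $C\delta$ of some $\nu_j$.

Given $\zeta\in\mathbb D$, walk along the segment from $\zeta$ to $\nu_1$ in steps of length at most $\delta$. Select a nearby eigenvalue at each step, ending with $\nu_1$, and erase loops. This gives distinct indices $j_1,\dots,j_m$ with $j_m=1$, such that consecutive terms of $\zeta,\nu_{j_1},\dots,\nu_{j_m}$ differ by at most $C\delta$.

Match each term of this sequence, except the last, to its successor, and match every other $\nu_j$ to itself. This is a bijection from the list $(\zeta,\nu_2,\dots,\nu_d)$ to the list $(\nu_1,\dots,\nu_d)$, and it moves each entry by at most $C\delta$. Hence $\operatorname{diag}(\zeta,\nu_2,\dots,\nu_d)$ is within $C\delta$ of a unitary conjugate of $N$, and so also of $S$. ∎

### Proof of Lemma III.3

Cauchy's estimates give $|g_{ij}|\le P^{-6}4^{-i-j}$. By telescoping, the Lipschitz constant in (a) is at most $\sum(i+j)|f_{ij}|\le P+2P^{-6}\le2P$.

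To prove (b), let $\ell_q(\zeta)=\alpha q\zeta+\gamma q^{-1}\bar\zeta$ for $q>0$. The set $\ell_q(\mathbb D)$ is a filled ellipse centred at $0$, and the directions of its axes do not depend on $q$. Its semi-axes are the moduli of $|\alpha|q\pm|\gamma|/q$.

Take $q=1-1/(4P^2)$. Then $|\alpha|-|\gamma|/q\ge1/(2P)$, and therefore

$$|\alpha|q+|\gamma|/q=|\alpha|+|\gamma|-(1-q)\big(|\alpha|-|\gamma|/q\big)\le(1-2\theta)(|\alpha|+|\gamma|),$$

$$0<|\alpha|q-|\gamma|/q\le q(|\alpha|-|\gamma|)\le(1-2\theta)(|\alpha|-|\gamma|).$$

Thus $\ell_q(\mathbb D)\subset\ell_1((1-2\theta)\mathbb D)$. The real-linear map $\ell_1^{-1}$ has norm $1/(|\alpha|-|\gamma|)\le P$.

Conjugation by $\operatorname{diag}(q,q^2,\dots)$ sends $S$ to $qS$ and $S^*$ to $q^{-1}S^*$. So $f[S]$ is similar to $\alpha qS+\gamma q^{-1}S^*+\Delta$, where $\|\Delta\|\le\sum2^j|g_{ij}|\le3P^{-6}$. Let $\mu$ be an eigenvalue of this matrix, with unit eigenvector $x$. Then $\mu=\ell_q(x^*Sx)+x^*\Delta x$, and hence

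$$|\ell_1^{-1}(\mu)|\le1-2\theta+3P^{-5}.$$

The continuous map $\zeta\mapsto\ell_1^{-1}(\mu-g[\zeta])$ therefore sends $\mathbb D$ into the disc of radius $1-2\theta+4P^{-5}\le1-\theta$. By Brouwer's theorem it has a fixed point $\zeta$, and this point satisfies $f[\zeta]=\mu$. ∎

### Proof of Lemma III.4

Let $X_k=\sum_jV_j(c_j-N_k)^{-1}$, and fix an entry $(p,q)$. For $0\le k<K$ put

$$x_k=(N_k)_{qq},\qquad x_{K+k}=\overline{(N_k)_{pp}},\qquad X_{K+k}=X_k^*.$$

The $2K$ nodes $x_\mu$ are distinct. Since the $V_j$ are Hermitian, the rational function $\sum_j(V_j)_{pq}/(c_j-x)$ takes the value $(X_\mu)_{pq}$ at each node $x_\mu$. Its numerator over $\prod_j(c_j-x)$ has degree less than $2K$. Lagrange interpolation of this numerator gives

$$(V_j)_{pq}=\sum_{\mu=0}^{2K-1}(X_\mu)_{pq}\,\frac{\prod_l(c_l-x_\mu)}{\prod_{l\ne j}(c_l-c_j)}\prod_{\nu\ne\mu}\frac{c_j-x_\nu}{x_\mu-x_\nu}.$$

The constants $1/(c_l-c_j)$ have modulus at most $1$. Each summand multiplies $X_\mu$ entrywise by at most $6K$ other factors. It suffices to show that each of these increases the spectral norm by a factor of at most $2H$.

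A factor that depends on only one of $p$ and $q$ has modulus at most $2H$. It acts as left or right multiplication by a diagonal matrix. Every remaining factor is, up to sign, of the form

$$\frac1{(N_k)_{qq}-\overline{(N_{k'})_{pp}}}.$$

Entrywise multiplication of a matrix $X$ by this factor gives

$$-i\int_0^\infty e^{-isN_{k'}^*}\,X\,e^{isN_k}\,ds.$$

Both exponentials have norm at most $e^{-s/H}$, so the integral has norm at most $H\|X\|/2$. ∎
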